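# A Parametric Bootstrap Makes Any Estimator Differentially Private with Logarithmic Sample Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many additional records pure differential privacy can require in statistical estimation. Take any estimator that uses $m$ records and has values in a metric space, and suppose the data have density at most $M$ with respect to a known distribution. We construct an $\epsilon$-private estimator that uses $O(m\log(2mM)/\epsilon)$ records. At every such data distribution, its error exceeds that of the original by at most a universal constant factor for Hilbert-space losses, and by a logarithmic factor for arbitrary metrics. This sample size is optimal, whereas subsample & aggregate can need a number of records quadratic in $m$. It follows that in models with bounded densities, privacy preserves polynomial minimax rates and adaptivity up to logarithms, which answers two general questions of Wasserman and Zhou. The method is a parametric bootstrap: we privately fit a model for whole data sets and release the center of the estimator's distribution under that model.

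## 1 Introduction

Differential privacy limits what the result of an analysis can reveal about any one record.

This paper asks how much statistical accuracy that limit can cost. Wasserman and Zhou (2010) found that several private methods converge more slowly than the minimax rate, even for bounded densities. They asked whether the slowdown is intrinsic, and whether adaptive estimators can remain adaptive under privacy. Many individual problems have since been resolved, each by using its own structure. For an arbitrary estimator, the standard tool is still subsample & aggregate (Nissim et al., 2007). Its cost grows with the dimension of the output, and it can square the sample size (Section 7).

We answer both questions in general, starting from an idea of Ferrando, Wang and Sheldon (2022). They observe that once a model has been fitted privately, an estimator can be rerun on simulated data at no further privacy cost, and they use the spread of the replicates for confidence intervals. We use the *location* of the replicates to privatize an estimator that has no privacy or stability of its own. The model need not be correct. It only has to make the estimator land in the right place, and we show that one posterior sample from a suitable prior achieves this.

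We first describe the method and prove a general property of the fitted model. We then apply that property to arbitrary metrics, to Hilbert spaces, and to minimax and adaptive estimation. Finally, we prove a matching lower bound on the sample size.

There are two main limitations. The results are information-theoretic: the algorithm is not computationally efficient, and its constants are large. Also, for general metrics we obtain either the optimal sample size with a logarithmic factor in the error, or about $m^{1+1/J}$ records with a factor $O(J)$. We do not know whether this tradeoff is necessary. It does not arise for $L_2$, Hellinger, $L_1$ or Hamming loss.

## 2 Background

Records lie in a measurable space $\mathcal X$. Two data sets are *neighbors* if one results from the other by replacing one record.

**Definition 1** (Differential privacy, Dwork et al., 2006). An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(x)\in O]\le e^\epsilon\Pr[\mathcal A(x')\in O]$ for all neighbors $x,x'$ and all measurable $O$.

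Our privacy guarantee holds for all data sets. Accuracy is stated for i.i.d. records from the following class.

**Definition 2** (Bounded density). Given a known probability measure $\nu$ and $M\ge1$, let $\mathcal P_M$ be the set of distributions $P$ with $dP/d\nu\le M$.

If $\mathcal X$ is finite, $\nu$ is uniform and $M=|\mathcal X|$, then $\mathcal P_M$ contains every distribution.

Let $(\mathcal Y,d)$ be a metric space with closed balls $B(y,r)$, and let $\hat\tau:\mathcal X^m\to\mathcal Y$ be a measurable estimator.

**Definition 3** (Accuracy). For $\tau\in\mathcal Y$ and $r\ge 0$, the estimator $\hat\tau$ is *$(\tau,r)$-accurate at $P$* if $P^m\big(d(\hat\tau,\tau)\le r\big)\ge0.95$.

We take $\hat\tau$ to be deterministic, with a countable range $\mathcal Y_0$ listed in a fixed order. If $\mathcal Y$ is separable, rounding gives a countable range and increases $r$ by an arbitrarily small amount. A randomized estimator becomes deterministic if we attach an independent random seed to each record, which does not change $M$.

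## 3 Bootstrap Privatization

Fix $\epsilon\in(0,1]$, a failure parameter $\beta\in(0,1/5)$, and a tradeoff parameter $C\ge2$. Set

$$
\gamma=\frac1{100m},\qquad u=\frac{120\,mM}{\beta},\qquad \ell=\log\frac u\gamma,\qquad
k=\Big\lceil \frac{12\,\ell}{\epsilon}\Big(C+2\log\frac4\beta\Big)\Big\rceil. \tag{1}
$$

The input consists of $n=km$ records, split into *blocks* $D_1,\dots,D_k\in\mathcal X^m$. For constant $C$ and $\beta$, we have $k=O(\log(2mM)/\epsilon)$.

### 3.1 Models and Their Bootstrap Distributions

A *model* is a probability density $\lambda$ with respect to $\nu^m$ such that

$$
\lambda(D)\le e^{\ell}\lambda(D')\quad\text{for all neighboring blocks }D,D'. \tag{2}
$$

The records in a block need not be independent under $\lambda$. Iterating (2) and integrating gives $e^{-m\ell}\le\lambda\le e^{m\ell}$.

The *bootstrap distribution* of $\lambda$ is the law of the estimator on a simulated block:

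$$
\Lambda(T)=\Pr_{D^*\sim\lambda}\big[\hat\tau(D^*)\in T\big],\qquad T\subseteq\mathcal Y_0 .
$$

Its *radius* is $R=\inf\{\rho:\Lambda(B(y,\rho))\ge1/2\text{ for some }y\in\mathcal Y_0\}$. Its *center* $c$ is the first point of $\mathcal Y_0$ with $\Lambda(B(c,2R))\ge1/2$. Appendix A checks that the center exists.

We will improve a model by conditioning it on an event $\{\hat\tau\in T\}$. This can break (2), so we need a way to restore it. For $S\subseteq\{1,\dots,m\}$, let $E_S$ integrate out the coordinates in $S$ under $\nu$. For a bounded probability density $f$, define

$$
Kf=\prod_{i=1}^m\big((1-\gamma)I+\gamma E_{\{i\}}\big)f,\qquad Hf=\min_{S}\;u^{|S|}E_SKf .
$$

The operator $K$ redraws each record from $\nu$ with probability $\gamma$, and the minimum removes sharp peaks. Call a block $D$ *ordinary for $f$* if $Hf(D)=Kf(D)$.

**Claim 1.** *The function $Hf$ is positive, has integral at most one, and satisfies (2). If $D$ is ordinary for $f$, then $Hf(D)\ge0.99f(D)$.*

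For a set $T$ with $\Lambda(T)>0$, the *update of $\lambda$ toward $T$* is

$$
\lambda^T=\frac12\lambda+\frac12\,\frac{Hf}{\int Hf\,d\nu^m},\qquad f=\frac{\lambda\cdot\mathbf 1\{\hat\tau\in T\}}{\Lambda(T)} . \tag{3}
$$

By Claim 1, $\lambda^T$ is again a model.

### 3.2 The Prior and the Algorithm

**Definition 4** (Menu). A *menu* for $\lambda$ is a countable list of sets $T_j\subseteq\mathcal Y_0$ with

$$
0<\Lambda(T_j)\le\tfrac35\qquad\text{and}\qquad\sum_j\Lambda(T_j)^C\le2 .
$$

A *menu rule* measurably assigns a menu to each model and each value of a random seed $\xi$, without reference to the data.

A menu rule defines a random walk on models, started at $\lambda\equiv1$. In one *step*, the walk draws a fresh seed and forms the menu. It then updates toward $T_j$ with probability $\Lambda(T_j)^C/2$, and stays put with the remaining probability.

A *path* $w$ records the seeds and choices of finitely many steps, and $\lambda_w$ is the model it reaches. The prior $\Pi$ is the law of the path when the walk is stopped, independently, after $t$ steps with probability $2^{-t-1}$ for $t\ge0$.

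> **Algorithm 1: Bootstrap Privatization**
>
> **Input:** blocks $D_1,\dots,D_k$, estimator $\hat\tau$, menu rule
> 1. Draw a path $W$ whose density with respect to $\Pi$ is proportional to $L(w)=\prod_{i=1}^k\lambda_w(D_i)^{\epsilon/(2\ell)}$.
> 2. Form the bootstrap distribution of $\hat\tau$ under $\lambda_W$.
> 3. **Return** its center $c$.

Line 1 is a tempered "one posterior sample" (Dimitrakakis et al., 2014; Wang et al., 2015), an instance of the exponential mechanism (McSherry and Talwar, 2007). Lines 2 and 3 are post-processing.

### 3.3 Significance and Connection to Subsample & Aggregate

Subsample & aggregate also splits the data into blocks. It passes the *block estimates* $\hat\tau(D_i)$ to a private aggregator, which must hide an arbitrary change in one estimate. In effect, it protects $m$ records at once.

Algorithm 1 sees a block through $\log\lambda(D_i)$. This quantity can vary by as much as $m\ell$ between blocks, so a block can convey a great deal of information. Yet it moves by at most $\ell$ when one record changes. This gap is what saves a factor of $m$.

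## 4 Theory of the Fitted Model

**Lemma 1** (Privacy). *Algorithm 1 is $\epsilon$-DP for every estimator and every menu rule.*

Accuracy rests on the following observation. Suppose a set on the menu has small bootstrap probability but contains most block estimates. Then updating toward it raises the likelihood by much more than the step costs under the prior. The posterior is therefore unlikely to stop at such a model.

**Theorem 1.** *Let the records be i.i.d. from $P\in\mathcal P_M$. Let $W$ be the path drawn by Algorithm 1, and let $\xi$ be a fresh seed. Let $T$ be either empty or a member of the menu of $(\lambda_W,\xi)$, selected as a measurable function of $(W,\xi)$. The selection may depend on $P$. Then*

$$
\Pr\big[T\text{ contains at least }85\%\text{ of the block estimates}\big]\le2\beta .
$$

Proofs are in the appendices. The theorem makes no claim that $\lambda_W$ is close to $P^m$, and it involves no measure of the size of $\mathcal Y$.

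## 5 Applications

We give two menu rules and then derive their statistical consequences.

**Arbitrary metrics.** The first rule lists the complement of $B(c,2R)$, together with sets obtained by growing balls in the bootstrap distribution.

**Theorem 2.** *Let $J=\lceil\log(4m\ell)/\log C\rceil$. For every metric space and estimator there is a menu rule with the following property. Whenever $P\in\mathcal P_M$ and $\hat\tau$ is $(\tau,r)$-accurate at $P$, the output of Algorithm 1 satisfies*

$$
d(c,\tau)\le(4J+9)\,r\qquad\text{with probability at least }1-3\beta .
$$

For constant $\beta$, taking $C=2$ uses $O(m\log(2mM)/\epsilon)$ records and multiplies the error by $O(\log(m\ell))$. For a fixed integer $J$, taking $C=\max\{2,(4m\ell)^{1/J}\}$ uses $O((m\ell)^{1+1/J}/\epsilon)$ records and multiplies the error by at most $4J+9$.

**Hilbert spaces.** Replacing the balls by random slabs removes the tradeoff.

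**Theorem 3.** *Let $\mathcal Y$ be a subset of a real Hilbert space of any dimension, and let $C=2$. For every estimator there is a menu rule with the following property. Whenever $P\in\mathcal P_M$ and $\hat\tau$ is $(\tau,r)$-accurate at $P$,*

$$
d(c,\tau)\le5121\,r\qquad\text{with probability at least }1-5\beta .
$$

This covers Euclidean, Frobenius, $L_2$ and Hellinger loss. The square root of an $L_1$ distance embeds isometrically in a Hilbert space, by mapping a function to the signed indicator of the region between its graph and zero. So $L_1$, total variation and Hamming loss are also covered, with the constant squared.

**Minimax rates and adaptation.** Let $\mathcal P\subseteq\mathcal P_M$ be any family, and let $\tau:\mathcal P\to\mathcal Y$ be any target, with $\mathcal Y$ separable. Let $r^*(m)$ be the infimum of the radii $r$ for which some estimator on $m$ records is $(\tau(P),r)$-accurate at every $P\in\mathcal P$. Define $r^*_\epsilon(n)$ likewise for $\epsilon$-DP estimators on $n$ records. Taking $C=2$ and $\beta=0.01$ in Theorems 2 and 3, and discarding surplus records, gives the following.

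**Corollary 1.** *There is a universal constant $A$ such that, whenever $n\ge A\,m\log(2mM)/\epsilon$,*

$$
r^*_\epsilon(n)\le A\log\!\big(2m\log(2mM)\big)\;r^*(m).
$$

*If $\mathcal Y$ is a subset of a Hilbert space, then $r^*_\epsilon(n)\le A\,r^*(m)$.*

For fixed $M$, a non-private rate $O(n^{-a})$ thus yields the private rate $O\big((\epsilon n)^{-a}\log^{a+1}(\epsilon n)\big)$. At fixed $\epsilon$, privacy never changes the exponent of a minimax rate in such a model.

Algorithm 1 is given none of $\mathcal P$, $\tau$ or $r$. Theorems 2 and 3 therefore hold at each $P$ with the radius that $\hat\tau$ achieves at that $P$. If $\hat\tau$ attains polynomial rates adaptively over smoothness or sparsity classes, so does its private version, up to the same logarithms.

**Example: transport maps.** Hütter and Rigollet (2021) estimate an $\alpha$-smooth optimal transport map in dimension $p\ge2$ with squared $L_2$ error $n^{-2\alpha/(2\alpha-2+p)}$, up to logarithms, and show that this rate is minimax. The private upper bound of Lalanne et al. (2025) contains the slower term $(\epsilon n)^{-2\alpha/(2\alpha+p)}$.

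In this model both distributions have bounded densities on fixed bounded sets, and the loss is equivalent to a fixed $L_2$ norm. Treating one observation from each sample as a record, Corollary 1 gives squared error $(\epsilon n)^{-2\alpha/(2\alpha-2+p)}$ up to logarithms, with probability $0.95$. This closes the polynomial gap at fixed $\epsilon$.

**Finite universes.** When $\mathcal X$ is finite, no sampling assumption is needed.

**Corollary 2.** *Let $\nu$ be uniform on a finite set $\mathcal X$, and let $M=|\mathcal X|$. The conclusions of Theorems 2 and 3 hold for every fixed data set in which at least $90\%$ of the block estimates lie in $B(\tau,r)$.*

## 6 Related Work

The closest general method is subsample & aggregate (Nissim et al., 2007), which Smith (2011) used for asymptotically normal estimators. Later aggregators (Ashtiani and Liaw, 2022; Tsfadia et al., 2022) give approximate privacy and need a suitable noise mechanism on the output space. Linder et al. (2025) and Steinke and Steinke (2025) privatize real-valued black-box statistics. Asi et al. (2023) and Hopkins et al. (2023) handle high-dimensional outputs, but start from an estimator that tolerates adversarial corruption.

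General guarantees are also known for particular kinds of task. These include classification (Kasiviswanathan et al., 2011), density estimation in total variation through covers (Bun et al., 2019), and linear queries under a density bound (Haghtalab et al., 2020). Fitzsimons (2026) proved the conjectured square-root rate for linear queries under pure privacy. For that problem, his bound is sharper than Theorem 2 by logarithmic factors. To our knowledge, no earlier result gives a nearly linear sample size for arbitrary estimators and metrics.

Private bootstrap inference was developed by Ferrando et al. (2022) and extended by Wang et al. (2025). Both assume that a private statistic is already available.

Several of our ingredients are borrowed:

- The update (3) is in the spirit of private multiplicative weights (Hardt and Rothblum, 2010).
- The operator $K$ is randomized response, and $H$ resembles the Lipschitz extension of Borgs et al. (2018).
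- Step 3 of Appendix B uses the principle that privacy prevents overfitting (Dwork et al., 2015).
- The center is a version of the "center of attention" of Nissim et al. (2007).
- Ball growing goes back to Awerbuch (1985), and our stopping rule adapts one of Indyk (2001).
- The random slabs are the hash functions of Datar et al. (2004).

## 7 Lower Bounds

In both results below, the targets are orthonormal vectors and the non-private error is zero. They therefore apply to Hilbert-space loss, whatever factor is allowed in the error. An algorithm *identifies* the target if its output is within distance $1/2$ of it.

**The sample size is optimal.** The factor $\log(mM)/\epsilon$ is needed even when $M=2$.

**Proposition 1.** *Let $m\ge3$, $M\ge2$ and $Q=\lfloor mM/6\rfloor$. There is a problem with $\mathcal P\subseteq\mathcal P_M$ and $r^*(m)=0$ for which any $\epsilon$-DP algorithm that identifies the target with probability at least $3/4$ at every $P\in\mathcal P$ needs $n\ge\frac{m}{12\epsilon}\log(Q/2)$ records.*

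**Comparison with subsample & aggregate.** No $\epsilon$-DP aggregator of the block estimates can match this sample size.

**Proposition 2.** *Let $q\ge10m^2$ be prime. There is a problem with $\mathcal P\subseteq\mathcal P_q$ and $r^*(m)=0$ with the following property. Any algorithm that is $\epsilon$-DP under replacement of a whole block, and identifies the target with probability at least $1/2$ at every $P\in\mathcal P$, needs at least $(m\log q-\log2)/\epsilon$ blocks.*

Algorithm 1 solves the same problem with $O(\log q/\epsilon)$ blocks.

## 8 Conclusion

Any estimator can be made private by running it under a privately fitted model. For densities bounded by $M$, this multiplies the sample size by $O(\log(2mM)/\epsilon)$, which is optimal in the worst case. The error grows by a constant factor for Hilbert-space and $L_1$ losses, and by at most a logarithmic factor for any metric. Whether that last factor can be removed remains open.

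## A Proofs for Models

**Proof of Claim 1.** Put $\varphi=Kf$, which is a probability density. The operators $E_S$ commute and preserve nonnegativity. Expanding the product that defines $K$ gives

$$
\varphi\ge\gamma^m\qquad\text{and}\qquad\varphi\ge(1-\gamma)^mf\ge0.99f .
$$

The first bound shows that $Hf>0$. The second gives the statement about ordinary blocks. Taking $S=\emptyset$ shows that $Hf\le\varphi$, so $\int Hf\,d\nu^m\le1$.

It remains to check (2). Fix $i$ and write $\varphi=(1-\gamma)g+\gamma E_{\{i\}}g$, where $g\ge0$ results from applying the other factors of $K$ to $f$. Then $E_{\{i\}}\varphi=E_{\{i\}}g$, so $\varphi\ge\gamma E_{\{i\}}\varphi$. Hence $E_S\varphi\ge\gamma E_{S\cup\{i\}}\varphi$ for every $S$.

Let $D$ and $D'$ differ only in coordinate $i$. The function $E_{S\cup\{i\}}\varphi$ does not depend on that coordinate, so

$$
Hf(D)\le u^{|S|+1}E_{S\cup\{i\}}\varphi(D')\le\frac u\gamma\;u^{|S|}E_S\varphi(D').
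$$

Minimizing over $S$ proves (2). ∎

**Existence of the center.** The radius is finite because $\Lambda$ is a probability measure. If $R>0$, the center exists by the definition of $R$.

If $R=0$, take balls $B_j$ of mass at least $1/2$ with radii $\rho_j\to0$. The set $\limsup_jB_j$ has mass at least $1/2$, so it contains some $y\in\mathcal Y_0$. Then $B(y,2\rho_j)\supseteq B_j$ for infinitely many $j$, which gives $\Lambda(\{y\})\ge1/2$. ∎

## B Proofs for the Fitted Model

Let $\pi(w\mid x)=L(w)/\int L\,d\Pi$ be the density of $W$ given the data $x$. It is well defined because every model lies between $e^{-m\ell}$ and $e^{m\ell}$.

**Proof of Lemma 1.** Replacing one record changes one block to a neighboring block. By (2), each $L(w)$ changes by a factor of at most $e^{\epsilon/2}$ in either direction, and so does $\int L\,d\Pi$. Therefore

$$
\pi(w\mid x)\le e^\epsilon\,\pi(w\mid x')\quad\text{for all paths }w\text{ and neighbors }x,x'. \tag{4}
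$$

The output is a function of $W$. ∎

**Proof of Theorem 1.**

*Step 1: one more step cannot raise the likelihood much on average.* Fix the data. For a path $w$, let $w^+$ be $w$ followed by one more step of the walk. Let $\Pi_t$ be the law of the first $t$ steps, so that $\Pi=\sum_{t\ge0}2^{-t-1}\Pi_t$. If $w\sim\Pi$, then $w^+$ has law $\sum_{t\ge0}2^{-t-1}\Pi_{t+1}\le2\Pi$. Therefore

$$
\mathbb E\left[\frac{L(W^+)}{L(W)}\right]=\frac{\mathbb E_{w\sim\Pi}\,L(w^+)}{\int L\,d\Pi}\le2 .
$$

Write $\lambda=\lambda_W$, with bootstrap distribution $\Lambda$, and let $\xi$ be the seed of the extra step. If $T\neq\emptyset$, that step updates toward $T$ with probability $\Lambda(T)^C/2$. Keeping only this choice gives

$$
\mathbb E\left[\mathbf 1\{T\ne\emptyset\}\,\frac{\Lambda(T)^C}2\prod_{i=1}^k\Big(\frac{\lambda^T(D_i)}{\lambda(D_i)}\Big)^{\epsilon/(2\ell)}\right]\le2 . \tag{5}
$$

*Step 2: a set holding most estimates raises the likelihood a lot.* For $T\neq\emptyset$, let $f$ be as in (3), and put $g=\log(1/\Lambda(T))\ge\log(5/3)$. Let $F$ be the event that $T\ne\emptyset$ and at least $80\%$ of the blocks both satisfy $\hat\tau(D_i)\in T$ and are ordinary for $f$.

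By Claim 1, $\lambda^T/\lambda\ge(1+0.99e^g)/2$ at each of those blocks. At every block, $\lambda^T/\lambda\ge1/2$. So on $F$,

$$
\frac1k\sum_{i=1}^k\log\frac{\lambda^T(D_i)}{\lambda(D_i)}\;\ge\;0.8\log(1+0.99e^g)-\log2\;\ge\;\frac g6 .
$$

To see the last inequality, note that at $g=\log(5/3)$ the middle expression exceeds $0.086$, while $g/6<0.086$. For larger $g$, its derivative exceeds $0.49$.

By (1), $\epsilon k/(12\ell)\ge C+2\log(4/\beta)$. Since $g>1/2$, on $F$ the quantity inside the expectation in (5) is at least

$$
\tfrac12\exp\Big(g\Big(\frac{\epsilon k}{12\ell}-C\Big)\Big)\ge\tfrac12\exp\big(2g\log(4/\beta)\big)\ge\frac2\beta .
$$

Hence $\Pr[F]\le\beta$ for every fixed data set.

*Step 3: almost all blocks are ordinary.* Now let the data be random. Put $\varphi=Kf$ when $T\neq\emptyset$, and $\varphi\equiv1$ otherwise. The function $\varphi$ is determined by $(W,\xi)$. Block $i$ fails to be ordinary only if, for some nonempty $S$,

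$$
\varphi(D_i)>u^{|S|}E_S\varphi(D_i). \tag{6}
$$

Fix $i$ and $S$. Let $x_S$ denote the records in positions $S$ of block $i$, and let $x^\circ$ be the data with those records replaced by a fixed element of $\mathcal X$. By (4) and $\epsilon\le1$, we have $\pi(w\mid x)\le e^{|S|}\pi(w\mid x^\circ)$. Also, $x_S$ is independent of the other records, and its law is at most $M^{|S|}\nu^{|S|}$.

The probability of (6) is therefore at most $(eM)^{|S|}$ times its probability in a modified experiment. In that experiment, $W$ is drawn using $x^\circ$, and $x_S\sim\nu^{|S|}$ is independent of everything else. There, $E_S\varphi(D_i)$ is the conditional mean of $\varphi(D_i)$ given everything except $x_S$, so Markov's inequality bounds the probability by $u^{-|S|}$. Summing over $S$ gives

$$
\Pr[D_i\text{ is not ordinary}]\le\Big(1+\frac{eM}u\Big)^m-1\le e^{e\beta/120}-1\le\frac\beta{20}.
$$

By Markov's inequality again, the probability that more than $5\%$ of the blocks are not ordinary is at most $\beta$.

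If $T$ contains at least $85\%$ of the estimates and at most $5\%$ of the blocks are not ordinary, then $F$ occurs. The total probability is thus at most $2\beta$. ∎

## C Proofs for the Applications

Assume that $P\in\mathcal P_M$ and that $\hat\tau$ is $(\tau,r)$-accurate at $P$. Let $G=B(\tau,r)\cap\mathcal Y_0$, which has diameter at most $2r$. We use three facts.

**(F1)** Every model has $\Lambda(G)\ge e^{-2m\ell}$. Indeed, $\lambda\ge e^{-m\ell}$ and $\nu^m(\hat\tau\in G)\ge0.95M^{-m}\ge e^{-m\ell}$.

**(F2)** Let $\mathcal E$ be the event that at least $90\%$ of the block estimates lie in $G$. The number outside $G$ is stochastically dominated by $\mathrm{Bin}(k,0.05)$. The Chernoff bound and (1) give $\Pr[\mathcal E^c]\le e^{-k/60}\le\beta$.

**(F3)** The set $T_0=\mathcal Y_0\setminus B(c,2R)$ has mass at most $1/2$. If $d(c,\tau)>2R+r$, then $G\subseteq T_0$, and $T_0$ has positive mass by (F1).

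Both menu rules list $T_0$ whenever it has positive mass, and list nothing else when $R=0$. They use only integrals and countable operations, so they are measurable.

**Proof of Theorem 2.** This rule uses no seed. Suppose $R>0$, and put $s=R/(J+2)$. Start with $U=\mathcal Y_0$. As long as some $y\in U$ has $\Lambda(U\cap B(y,s))\ge e^{-2m\ell}$, take the first such $y$ and do the following.

1. Put $a_j=\Lambda(U\cap B(y,js))$, and find the least $j\in\{1,\dots,J\}$ with $a_{j+1}^C\le a_j$.
2. Add $U\cap B(y,(j+1)s)$ to the menu.
3. Remove the *core* $U\cap B(y,js)$ from $U$.

The index $j$ exists. Since $(J+1)s<R$, we have $a_{J+1}<1/2$. If $a_{j+1}^C>a_j$ held for all $j\le J$, we would get the contradiction

$$
\log2<\log\frac1{a_{J+1}}<C^{-J}\log\frac1{a_1}\le\frac{2m\ell}{C^J}\le\frac12 .
$$

The cores are disjoint and each has mass at least $e^{-2m\ell}$, so the procedure stops. Each added set has mass in $(0,1/2)$, and the $C$-th power of its mass is at most the mass of its core. These powers sum to at most one. Together with $T_0$, the sets therefore form a menu.

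We claim that if $R>2(J+2)r$, then some menu set contains $G$. In this case $G$ has diameter less than $s$. Some core must meet $G$. Otherwise $G$ would lie in the final $U$, and by (F1) any point of $G$ would let the procedure continue. Consider the first core that meets $G$. At that time $G\subseteq U$, and the triangle inequality gives $G\subseteq B(y,(j+1)s)$. This proves the claim.

Let $T$ be the first set on the menu of $\lambda_W$ that contains $G$, or the empty set if there is none. If $d(c,\tau)>(4J+9)r$, then either $d(c,\tau)>2R+r$ or $R>2(J+2)r$. By (F3) and the claim, $T\supseteq G$ in both cases. On $\mathcal E$, the set $T$ then contains at least $90\%$ of the estimates. Theorem 1 and (F2) bound the failure probability by $2\beta+\beta$. ∎

**Proof of Theorem 3.** The seed consists of a centered Gaussian process $(Z_y)_{y\in\mathcal Y_0}$ with covariance $\langle y,y'\rangle$, and an independent $V\sim\mathrm{Unif}[0,1]$. If $R>0$, put $s=R/16$ and partition $\mathcal Y_0$ into *slabs* according to the value of $\lfloor Z_y/s+V\rfloor$. List every slab whose mass lies in $(0,3/5]$. The slabs are disjoint, so together with $T_0$ they form a menu.

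For two points at distance $\delta>0$, the difference $\Delta=Z_y-Z_{y'}$ is $\mathcal N(0,\delta^2)$. Given $\Delta$, the points share a slab with probability $(1-|\Delta|/s)_+$. Hence

$$
\Pr[\text{different slabs}]\le\frac{\delta}{s},\qquad\Pr[\text{same slab}]\le\frac{s}{\sqrt{2\pi}\,\delta}\le\frac{0.4\,s}{\delta}. \tag{7}
$$

Fix $y_0\in G$ with $P^m(\hat\tau=y_0)>0$. This point has positive mass under every bootstrap distribution. Select $T$ as follows. If $d(c,\tau)>2R+r$, take $T=T_0$. Otherwise take the slab containing $y_0$ if it is on the menu, and the empty set if not.

Condition on data and a path for which $\mathcal E$ holds and $d(c,\tau)>5121r$. We show that, with probability at least $1/2$ over the fresh seed, $T$ contains at least $85\%$ of the estimates. If $d(c,\tau)>2R+r$, this follows from (F3). Otherwise $R>2560r$, and there are two ways to fail.

- *The slab of $y_0$ is too heavy.* By the definition of $R$, the points at distance less than $R$ from $y_0$ have mass at most $1/2$. By (7), each other point shares the slab with probability at most $1/40$. By Markov's inequality, the slab has mass above $1/2+1/10$ with probability at most $1/4$.
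- *The slab of $y_0$ misses too many estimates.* By (7), each estimate in $G$ falls outside the slab with probability at most $2r/s\le1/80$. By Markov's inequality, such estimates make up more than $5\%$ of all $k$ with probability at most $1/4$.

If neither happens, the slab is on the menu and contains at least $85\%$ of the estimates. Theorem 1 now gives

$$
\tfrac12\Pr\big[\mathcal E\text{ and }d(c,\tau)>5121r\big]\le2\beta .
$$

Adding $\Pr[\mathcal E^c]\le\beta$ completes the proof. ∎

**Proof of Corollary 2.** For uniform $\nu$ and $\varphi\ge0$, we have $E_S\varphi\ge|\mathcal X|^{-|S|}\varphi$. Since $u\ge|\mathcal X|$, every block is ordinary. Steps 1 and 2 of Appendix B then prove Theorem 1 for each fixed data set.

Every $y\in\mathcal Y_0$ has $\nu^m(\hat\tau=y)\ge M^{-m}$. So (F1) holds, and $y_0$ may be any point of $G$. The event $\mathcal E$ holds by hypothesis. The two preceding proofs now apply unchanged. ∎

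## D Proofs for the Lower Bounds

Both proofs are standard packing arguments.

**Proof of Proposition 1.** Let $\mathcal X=\{0,1,\dots,Q\}$, with $\nu(0)=1/2$ and $\nu(j)=1/(2Q)$ for $j\ge1$. Let

$$
P_j=(1-3/m)\,\delta_0+(3/m)\,\delta_j ,
$$

with target the basis vector $e_j\in\mathbb R^Q$. The density of $P_j$ is at most $\max\{2,6Q/m\}\le M$. A sample of size $m$ contains $j$ with probability at least $1-e^{-3}>0.95$, so $r^*(m)=0$.

Consider a private algorithm on $n$ records as in the statement. Let $p_j$ be the probability that it identifies $e_j$ when all records are zero. These events are disjoint, so $\sum_jp_j\le1$.

Under $P_j$, Markov's inequality shows that more than $12n/m$ records are nonzero with probability at most $1/4$. Applying Definition 1 once for each nonzero record gives

$$
\tfrac34\le\tfrac14+e^{12\epsilon n/m}\,p_j .
$$

Summing over $j$ yields $Q/2\le e^{12\epsilon n/m}$. ∎

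**Proof of Proposition 2.** Let $\nu$ be uniform on $\mathbb F_q^2$. For each of the $q^m$ polynomials $h$ of degree less than $m$, let $P_h$ be uniform on the graph of $h$, with target a basis vector $e_h$. Then $P_h\in\mathcal P_q$.

With probability at least $1-m^2/(2q)\ge0.95$, a sample of $m$ records has distinct first coordinates, and interpolation recovers $h$. Thus $r^*(m)=0$.

Any two inputs differ in at most $k$ blocks. So on any one fixed input, an algorithm as in the statement identifies each $e_h$ with probability at least $e^{-\epsilon k}/2$. These $q^m$ events are disjoint, which gives $q^me^{-\epsilon k}\le2$. ∎
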